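\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\dK}{d_{\mathrm{K}}}
\newcommand{\ind}{\mathbf{1}_{(-\infty,0]}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\sgn}{\operatorname{sgn}}

\begin{document}

\title{Sharp bounds for the Kolmogorov distance in terms of smooth Wasserstein distances}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $Y$ be a real random variable with density bounded by $A$, and let $d_m$ be the smooth Wasserstein distance of order $m$. We characterise the best constant $K_m$ in the inequality $\dK(X,Y)^{m+1}\le K_mA^md_m(X,Y)$, for $d_m(X,Y)\le A/(m2^m)$. We prove that $K_2=\frac94+\sqrt2$, that $K_m<e\pi^m/m$, and that $K_m\sim\pi^{m+3}/(4e^2m)$ as $m\to\infty$. The constant of Gaunt and Li is $2^{2m-1}(m-1)!$. For every real $Y$ without atoms, and small $d_m(X,Y)$, we find the best bound up to a factor depending only on $m$. This improves the rate for densities with logarithmic singularities. In $\R^d$, under a linear anti-concentration condition with constant $A$, the best factor in front of $(A^md_m)^{1/(m+1)}$, for $d_m\le A$, has order $\min(m,\log 2d)$.
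\end{abstract}

\noindent{\bf Keywords:} Kolmogorov distance; smooth Wasserstein distance; sharp constant; Beurling's function; Landau--Kolmogorov inequality; Stein's method

\noindent{\bf AMS 2020 Subject Classification:} Primary 60E15; Secondary 41A44; 60F05

\section{Introduction}

Quantitative limit theorems proved by Stein's method \cite{stein,chen} often take the form of estimates for smooth test functions. They bound an integral probability metric $\sup_{h\in\mathcal H}|\E[h(X)]-\E[h(Y)]|$ for a class such as
\[
\mathcal H_m=\{h:\R\to\R\,|\,h^{(m-1)}\text{ is Lipschitz and }\|h^{(j)}\|\le1,\ 0\le j\le m\},
\]
where $\|\cdot\|$ is the essential supremum norm. This class gives the smooth Wasserstein distance $d_m$. Dropping the condition for $j=0$ gives the distance $d_{[m]}$, and keeping only the condition for $j=m$ gives Zolotarev's metric $\zeta_m$. Thus $d_m\le d_{[m]}\le\zeta_m$, and $\zeta_1$ is the Wasserstein distance $d_{\mathrm W}$. To approximate probabilities, one has to convert such estimates into bounds for the Kolmogorov distance $\dK(X,Y)=\sup_z|\Prob(X\le z)-\Prob(Y\le z)|$.

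Suppose that $Y$ has a density bounded by $A$. The best known conversion is $\dK\le\sqrt{2Ad_{\mathrm W}}$ (see \cite[Proposition 1.2]{ross}), and bounds of order $\zeta_m^{1/(m+1)}$ are classical \cite{rachev,zol}. Gaunt and Li \cite[Proposition 2.1]{gl} proved the explicit inequality
\begin{equation}\label{glbd}
\dK(X,Y)\le\big(G_mA^md_m(X,Y)\big)^{\frac1{m+1}},\qquad G_m=2^{2m-1}(m-1)!,
\end{equation}
for $d_m(X,Y)\le A/G_m$. They also treated densities with logarithmic or power singularities, and random vectors. They expected the exponent $\frac1{m+1}$ to be optimal, and showed that it cannot exceed $\frac1m$. More recently, Pag\`es and Panloup \cite{pp} have studied the multivariate problem for $m=1$ under integrability conditions on the density. For the normal target, Tuong \cite{tuong} has used a local moment-matching construction to show that $\frac14$ is the optimal exponent for a related third-order functional.

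The factor $G_m^{1/(m+1)}$ in (\ref{glbd}) grows linearly in $m$. For $\zeta_m$, such growth can already be avoided by using Esseen's smoothing inequality \cite{esseen}, or the version of it that Vaaler \cite{vaaler} derived from Beurling's extremal function. Our aim is to find the best possible bound, that is, to determine
\[
\Omega_m(Y,\delta)=\sup\{\dK(X,Y)\,|\,d_m(X,Y)\le\delta\}
\]
for small $\delta$. We show that the optimal replacement for $G_m$ is the same for every target with bounded density, when $A$ is the essential supremum of the density. It is the best constant $K_m$ in a one-sided inequality of Landau--Kolmogorov type. We compute $K_2$ and prove that
\[
K_m\sim\frac{\pi^{m+3}}{4e^2m},\qquad m\to\infty.
\]
Landau--Kolmogorov inequalities with one-sided constraints go back to H\"ormander \cite{horm}, and versions with mixed integral norms were studied by Gabushin \cite{gab}. We have not found these evaluations of $K_m$ in that literature.

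In Section \ref{sec2} we state our bounds. Theorem \ref{main} is the main result. Proposition \ref{gen} and Corollary \ref{sing} deal with real targets that have no atoms but need not have a bounded density, and Proposition \ref{multi} deals with random vectors. Section \ref{sec3} contains examples. In Section \ref{sec4} we study optimal smooth majorants of an indicator function and evaluate $K_m$ asymptotically. Unlike the test functions of \cite{gl}, these majorants are allowed to oscillate and to exceed $1$. The results of Section \ref{sec2} are proved in Section \ref{sec5}, and the cases $m=1,2$ are computed in Appendix \ref{app}.

\section{General bounds}\label{sec2}

Throughout, $m\ge1$ is an integer. We write $\|\cdot\|_1$ for the $L^1$ norm of a function or the total variation norm of a measure, and $v_-=\max(-v,0)$.

\subsection{The univariate case}\label{sec21}

Let $K_m$ be the smallest constant such that
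\begin{equation}\label{lk}
\|f^{(m-1)}\|^{m+1}\le K_m\|f\|_1\,\|(f^{(m)})_-\|^m\qquad\text{for all real }f\in C_c^\infty(\R).
\end{equation}

\begin{theorem}\label{main}
Let $Y$ be a real random variable with a bounded density $p$.

\noindent(i): If $\|p\|\le A$, then every real random variable $X$ with $d_m(X,Y)\le\frac{A}{m2^m}$ satisfies
\begin{equation}\label{mainbd}
\dK(X,Y)\le\big(K_mA^md_m(X,Y)\big)^{\frac1{m+1}}.
\end{equation}

\noindent(ii): The bound is sharp for each such $Y$: as $\delta\downarrow0$,
\[
\Omega_m(Y,\delta)\sim\big(K_m\|p\|^m\delta\big)^{\frac1{m+1}}.
\]

\noindent(iii): We have $K_1=2$, $K_2=\frac94+\sqrt2$, and
\begin{equation}\label{kvals}
K_m\le\Big(1+\frac1m\Big)^m\frac{\pi^m}{m}\quad(m\ge1),\qquad\lim_{m\to\infty}\frac{mK_m}{\pi^m}=\frac{\pi^3}{4e^2}.
\end{equation}
In particular, $K_m^{1/(m+1)}$ is always less than $\pi$, and tends to $\pi$.
\end{theorem}

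For other targets, the answer is governed by the concentration function
\begin{equation}\label{conc}
Q(t)=\sup_z\{\Prob(Y\le z+t)-\Prob(Y\le z)\},\qquad t>0.
\end{equation}
If $Y$ has no atoms, then $Q$ is positive, continuous and non-decreasing, and the supremum is attained. For $\delta>0$ we then let $t_\delta$ be the unique solution of $t^mQ(t)=\delta$. Note that $t_\delta\to0$ as $\delta\to0$.

\begin{proposition}\label{gen}
Let $Y$ be a real random variable without atoms.

\noindent(i): If $t>0$, $q\ge Q(t)$ and $d_m(X,Y)\le\frac{q}{m2^mt}$, then
\[
\dK(X,Y)\le q+\big(K_m(q/t)^md_m(X,Y)\big)^{\frac1{m+1}}.
\]

\noindent(ii): If $t_\delta\le\frac13$, then
\[
\frac{Q(t_\delta)}{m+1}\le\Omega_m(Y,\delta)\le(1+\pi)Q(t_\delta).
\]

\noindent(iii): If $Q(\lambda t)/Q(t)\to\lambda$ as $t\downarrow0$ for every $\lambda>0$, then $\Omega_m(Y,\delta)\sim K_m^{1/(m+1)}Q(t_\delta)$ as $\delta\downarrow0$.
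\end{proposition}

\begin{corollary}\label{sing}
Let $Y$ be a real random variable, and let $0\le a<1$, $b\ge0$ and $B>0$. The following statements concern small $t$ and small $\delta$, with $Y$ and $m$ fixed.

\noindent(i): If $Q(t)\le Bt^{1-a}$, then $\Omega_m(Y,\delta)\le2B^{\frac m{m+1-a}}(K_m\delta)^{\frac{1-a}{m+1-a}}$.

\noindent(ii): If $Q(t)=O(t^{1-a}\log^b(1/t))$, then
\[
\Omega_m(Y,\delta)=O\Big(\delta^{\frac{1-a}{m+1-a}}\big(\log(1/\delta)\big)^{\frac{bm}{m+1-a}}\Big).
\]
If the order assumed for $Q$ is exact, then so is this order.

\noindent(iii): If $Q(t)\sim Bt\log(1/t)$, then
\[
\Omega_m(Y,\delta)\sim(K_m\delta)^{\frac1{m+1}}\Big(\frac{B\log(1/\delta)}{m+1}\Big)^{\frac m{m+1}}.
\]
\end{corollary}

\begin{remark}
(1): Since $m2^m\le G_m$, inequality (\ref{mainbd}) applies whenever (\ref{glbd}) does. The two agree for $m=1$, and $K_m<G_m/2$ for all $m\ge2$. For instance, $K_2<3.67$, $K_3<24.5$ and $K_4<59.5$, whereas $G_2=8$, $G_3=64$ and $G_4=768$. Part (ii) of Theorem \ref{main} also confirms the optimality of the exponent expected in \cite[Remark 2.2]{gl}.

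\smallskip
\noindent(2): We have no closed form for $K_m$ when $m\ge3$. The explicit bound in (\ref{kvals}) exceeds $K_m$ by a factor that tends to $4e^3/\pi^3<2.6$.

\smallskip
\noindent(3): Corollary \ref{sing} covers the three singular cases of \cite[Proposition 2.1]{gl}. For small $\delta$, it lowers the power of the logarithm from $1$ to $\frac m{m+1}$ in part (ii) of that result, and from $b$ to $\frac{bm}{m+1-a}$ in part (iv). In part (iii) it replaces $G_m/2$ by $K_m$, which is a gain for $m\ge2$.

\smallskip
\noindent(4): Our lower bounds alter the law of $Y$ only on a bounded interval, and use only the constraint $\|h^{(m)}\|\le1$. The results of this subsection therefore also hold with $d_{[m]}$ or $\zeta_m$ in place of $d_m$.
\end{remark}

\subsection{The multivariate case}

For $h:\R^d\to\R$, let $|h|_j$ be the largest of the essential suprema of its partial derivatives of order $j$, in absolute value. The distance $d_m$ is defined by the functions with Lipschitz derivatives of order $m-1$ and with $|h|_j\le1$ for $0\le j\le m$. In the definitions of $\dK$ and $Q$, inequalities are read coordinatewise, and $z+t$ stands for $(z_1+t,\dots,z_d+t)$.

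\begin{proposition}\label{multi}
Let $d\ge1$ and $\ell=\min(m,10+3\log d)$.

\noindent(i): For all random vectors $X,Y$ in $\R^d$ and all $0<t\le1$,
\[
\dK(X,Y)\le2Q(2\ell t)+2t^{-m}d_m(X,Y).
\]
In particular, if $Q(t)\le At$ for all $t>0$ and $d_m(X,Y)\le A$, then
\begin{equation}\label{multibd}
\dK(X,Y)\le(4\ell+2)\big(A^md_m(X,Y)\big)^{\frac1{m+1}}.
\end{equation}

\noindent(ii): There is an absolute constant $c>0$ with the following property. For all $m$, $d$ and $\epsilon>0$, there exist $X$, $Y$ and $A$ such that $Q(t)\le At$ for all $t>0$, $0<d_m(X,Y)\le\epsilon A$, and
\[
\dK(X,Y)\ge c\,\ell\big(A^md_m(X,Y)\big)^{\frac1{m+1}}.
\]
\end{proposition}

\begin{remark}
(1): Part (i) uses the standard smoothing argument (see \cite[Section 11]{br}), and logarithmic losses in the dimension are familiar from high-dimensional central limit theorems \cite{cck}. Part (ii) shows that the loss is unavoidable for this class of targets.

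\smallskip
\noindent(2): A bounded joint density, which is the hypothesis of \cite[Proposition 2.4(i)]{gl}, cannot replace the condition on $Q$. Let $Y$ be uniform on $\{0<y_1<1,\ 0<y_2<\frac12y_1^{-1/2}\}$, and let $X=(\max(Y_1,t),Y_2)$ with $0<t<1$. Then $\dK(X,Y)\ge t^{1/2}$ and $d_1(X,Y)\le t^{3/2}$, so $\dK/\sqrt{d_1}$ is unbounded.
\end{remark}

\section{Examples}\label{sec3}

In these examples, optimality refers to the worst case over all $X$. A particular approximating sequence may converge faster.

\subsection{Normal approximation}

Let $Z\sim N(0,1)$. If $d_2(X,Z)\le\frac1{8\sqrt{2\pi}}$, then Theorem \ref{main} gives
\[
\dK(X,Z)\le\Big(\frac{9+4\sqrt2}{8\pi}\,d_2(X,Z)\Big)^{1/3},
\]
and the constant cannot be lowered.

If $Y$ is a normal vector in $\R^d$ whose coordinates have variances at least $\sigma^2>0$, then Nazarov's inequality \cite[Lemma A.1]{cck} states that $Q(t)\le At$ with $A=(\sqrt{2\log d}+2)/\sigma$. Hence (\ref{multibd}) applies when $d_m(X,Y)\le A$, with a factor of at most $42+12\log d$ for every $m$. The corresponding factor in \cite[Proposition 2.6]{gl} is smaller for small $m$, but grows linearly in $m$.

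\subsection{Beta approximation}

Let $Y\sim\mathrm{Beta}(\alpha,\beta)$ and $\gamma=\min(\alpha,\beta,1)$. Then $Q(t)$ has exact order $t^\gamma$ as $t\downarrow0$, so $\Omega_m(Y,\delta)$ has exact order $\delta^{\gamma/(m+\gamma)}$. The exponents in the beta bounds of \cite[Section 3.3]{gl} are thus optimal for all parameter values.

\subsection{Variance-gamma approximation}

Let $Y\sim\mathrm{VG}(1,\theta,\sigma,\mu)$, in the notation of \cite[Section 3.4]{gl}. The density is bounded outside any neighbourhood of $\mu$, and is asymptotic to $\frac1{\pi\sigma}\log\frac1{|y-\mu|}$ as $y\to\mu$. Corollary \ref{sing}(iii) therefore applies with $B=\frac1{\pi\sigma}$.

For centred $Y$ and a sequence $F_n$ in the second Wiener chaos, it is shown in \cite{aet} that $d_{[2]}(F_n,Y)=O(M_n)$ when $M_n\to0$. Here $M_n$ is the largest absolute difference between the cumulants of $F_n$ and $Y$ of orders $2$ to $6$. We obtain
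\[
\dK(F_n,Y)=O\big(M_n^{1/3}\log^{2/3}(1/M_n)\big),
\]
whereas the bound in \cite{gl} has the first power of the logarithm.

\section{Smooth approximations of indicator functions}\label{sec4}

Inequality (\ref{lk}) is invariant under translations, dilations and multiplication by positive constants. It is also invariant under $f\mapsto(-1)^mf(-\,\cdot)$, which reverses the sign of $f^{(m-1)}(0)$. We may therefore always arrange that $f^{(m-1)}(0)=\|f^{(m-1)}\|$, and prescribe two of the three norms in (\ref{lk}). We shall also use the formula
\begin{equation}\label{opt}
\min_{t>0}(at^{-m}+bt)=(\gamma_mab^m)^{\frac1{m+1}},\qquad\gamma_m=\frac{(m+1)^{m+1}}{m^m},\quad a,b>0,
\end{equation}
in which the minimum is attained at $t^{m+1}=ma/b$.

\subsection{Optimal majorants}

Call $h\in C^{m-1}(\R)$ a \emph{majorant} if $h^{(m-1)}$ is Lipschitz and $\rho=h-\ind$ is non-negative and integrable. We write $E(h)=\int\rho$. For $f\in C_c^\infty(\R)$, integration by parts gives
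\begin{equation}\label{parts}
f^{(m-1)}(0)=(-1)^m\int h^{(m)}f-\int\rho f^{(m)}.
\end{equation}

\begin{lemma}\label{dual}
Every majorant satisfies $K_m\le\gamma_m\|h^{(m)}\|E(h)^m$. Define $E_m$ by $K_m=\gamma_mE_m^m$. Then there is a majorant $h_m$ with $\|h_m^{(m)}\|\le1$ and $E(h_m)\le E_m$.
\end{lemma}

\begin{proof}
Applying (\ref{parts}) to $h(\cdot/t)$ gives
\[
f^{(m-1)}(0)\le t^{-m}\|h^{(m)}\|\,\|f\|_1+tE(h)\|(f^{(m)})_-\|.
\]
The first claim follows from (\ref{opt}). In particular, $K_m$ is finite.

By (\ref{lk}) and (\ref{opt}), the linear functional $(f,f^{(m)})\mapsto f^{(m-1)}(0)$ is dominated on its domain by the sublinear functional $(u,v)\mapsto\|u\|_1+E_m\|v_-\|$ on $L^1(\R)\times C_0(\R)$. By the Hahn--Banach theorem, it has a dominated extension. This extension is bounded, and is non-positive at $(0,v)$ when $v\ge0$. Hence there are a function $\psi$ with $\|\psi\|\le1$ and a positive measure $\rho$ of mass at most $E_m$ such that
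\[
f^{(m-1)}(0)=\int f\psi-\int f^{(m)}\,d\rho,\qquad f\in C_c^\infty(\R).
\]
This says that the distribution $h_m=\ind+\rho$ has $m$-th derivative $(-1)^m\psi$. So $h_m$ is a $C^{m-1}$ function with the required properties.
\end{proof}

To use $h_m$ as a test function for $d_m$, we must control its lower derivatives.

\begin{lemma}\label{lower}
There is a constant $c_m$ such that $t^m(h_m(\cdot/t)-c_m)\in\mathcal H_m$ whenever $t>0$ and $E_mt^{m+1}\le2^{-m}$.
\end{lemma}

\begin{proof}
On each interval of length $1$, the function $h_m$ has $L^1$ norm at most $1+E_m$, and is within $1$ of a polynomial of degree less than $m$. By equivalence of norms on these polynomials, $H=\sup h_m$ is finite. Clearly $H\ge1$. Put $c_m=H/2$, so that $\|h_m-c_m\|\le H/2$.

Kolmogorov's inequality \cite{kolm} states that $\|v^{(j)}\|\le\kappa\|v\|^{1-j/m}\|v^{(m)}\|^{j/m}$ for $0\le j\le m$. Here we may take $\kappa=1$ if $m=1$, $\kappa=\sqrt2$ if $m=2$, and $\kappa=\frac\pi2$ if $m\ge3$. Thus
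\[
\|(h_m-c_m)^{(j)}\|\le\kappa(H/2)^{1-j/m},\qquad0\le j\le m.
\]
Together with $\|h_m^{(m)}\|\le1$, this gives the desired membership for all $t\le t_0:=\kappa^{-1}(2/H)^{1/m}$.

It remains to show that $E_mt_0^{m+1}\ge2^{-m}$. The function $h_m$ has Lipschitz constant at most $L=\kappa(H/2)^{1-1/m}$, and $h_m(0)\ge1$. Comparing with triangles,
\[
E_m\ge\int_\R(h_m-1)_++\int_0^\infty\min(h_m,1)\ge\frac{(H-1)^2+\frac12}{L}\ge\frac{H^2}{3L}.
\]
Hence $E_mt_0^{m+1}\ge\frac43\kappa^{-m-2}$. This equals $\frac43$ for $m=1$ and $\frac13$ for $m=2$. For $m\ge3$ it exceeds $2^{-m}$, because $\frac{16}{3\pi^2}(\frac4\pi)^3>1$.
\end{proof}

\subsection{Beurling's majorant}

Let
\[
F(z)=\Big(\frac{\sin\pi z}{\pi z}\Big)^2,\qquad S(z)=\Big(\frac{\sin\pi z}\pi\Big)^2\Big(\frac2z+\sum_{n\ne0}\frac{\sgn n}{(z-n)^2}\Big).
\]
Beurling's function is $S+F$. We use two facts from \cite[Lemma 5 and Theorem 6]{vaaler}: $|\sgn-S|\le F$ on $\R$, and
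\[
S'(z)=2\int_{-1}^1\big(\pi t(1-|t|)\cot\pi t+|t|\big)e^{2\pi itz}\,dt.
\]

\begin{lemma}\label{beur}
The function $h_*(x)=\frac12(1-S+F)(\frac x{2\pi})$ is a majorant for every $m$, with $E(h_*)=\pi$. The difference $\rho_*=h_*-\ind$ satisfies
\begin{equation}\label{tail}
\rho_*(x)=\frac{1-\cos x}{x^2}+O(|x|^{-3}),\qquad|x|\to\infty.
\end{equation}
Moreover, there is a function $\lambda:(0,1)\to\mathbb C$, with $|\lambda|\le1$ and $\lambda(1-)=1$, such that
\begin{equation}\label{deriv}
(-1)^mh_*^{(m)}(x)=\re\Big(i^m\int_0^1t^{m-1}(1-t)\lambda(t)e^{-itx}\,dt\Big),\qquad m\ge1.
\end{equation}
In particular, $\|h_*^{(m)}\|\le\frac1{m(m+1)}$.
\end{lemma}

\begin{proof}
For $x\ne0$ we have $\rho_*(x)=\frac12(\sgn-S+F)(\frac x{2\pi})\ge0$. Since $\sgn-S$ is odd and $\int F=1$, we get $E(h_*)=\pi$. For $z>0$, the identity $\sum_{n\in\mathbb Z}(z-n)^{-2}=(\pi/\sin\pi z)^2$ gives
\[
S(z)-1=\Big(\frac{\sin\pi z}\pi\Big)^2\Big(\frac2z-\frac1{z^2}-2\sum_{n\ge1}\frac1{(z+n)^2}\Big)=O(z^{-3}),
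\]
which proves (\ref{tail}).

The formula for $S'$ and the formula $F(z)=\int_{-1}^1(1-|t|)e^{2\pi itz}\,dt$ yield (\ref{deriv}) with
\[
\lambda(t)=t-it\Big(\frac1{\pi s}-\cot\pi s\Big),\qquad s=1-t.
\]
By the partial fraction expansion of the cotangent,
\[
0\le-\im\lambda(t)=\frac{2t}\pi\sum_{n\ge1}\frac s{n^2-s^2}\le\frac{\pi s}{3(1+s)}\le\sqrt s.
\]
Hence $|\lambda(t)|^2\le(1-s)^2+s\le1$ and $\lambda(1-)=1$.
\end{proof}

\subsection{Asymptotics of the optimal constant}

We now prove the limit in (\ref{kvals}). The idea is that, after normalisation, near-extremal functions for (\ref{lk}) oscillate with frequency $1$, with an amplitude that varies on the scale $m$. Integrating $m$ times shifts the argument of the rescaled amplitude by $i$. This leads to an extremal problem in the strip $0<\im z<1$, which we solve in Lemmas \ref{strip} and \ref{window}.

We write $\hat f(s)=\int e^{-isx}f(x)\,dx$. Let $\mathcal B$ be the space of complex functions with $\hat f\in C_c^\infty(\R)$. Its members are entire and are Schwartz functions on each horizontal line, and $\mathcal B$ is dense in $C_0(\R)$. Fix $\phi\in\mathcal B$ with $\phi\ge0$ on $\R$ and $\int\phi=1$, and put $\phi_\epsilon=\epsilon^{-1}\phi(\cdot/\epsilon)$. The logistic density
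\[
k(u)=\frac\pi{2(\cosh\pi u+1)}
\]
satisfies
\begin{equation}\label{logistic}
\hat k(s)=\frac s{\sinh s},\qquad\exp\Big(-\int k\log k\Big)=\frac{e^2}\pi.
\end{equation}
The second formula follows by writing $k=\pi G(1-G)$, where $G$ is the distribution function of $k$.

\begin{lemma}\label{strip}
Let $w:\R\to\mathbb C$ be measurable with $|w|\le1$, and let $g$ be a finite complex measure. Suppose that
\begin{gather}
\int\varphi(u)w(u)\,du=\int\varphi(u+i)\,g(du)\quad\text{for all }\varphi\in\mathcal B,\label{shift}\\
\int\frac{1-\re w(u)}{u^2}\,du+\re\int\frac{g(du)}{(u+i)^2}\le0.\label{angular}
\end{gather}
Then $\|g\|_1\ge e^2/\pi$.
\end{lemma}

\begin{proof}
The function $W_\epsilon(z)=\int\phi_\epsilon(z-u)w(u)\,du$ is entire and bounded on horizontal strips. On $\R$ we have $|W_\epsilon|\le1$, and (\ref{shift}) gives $W_\epsilon(\cdot+i)=\phi_\epsilon*g$. For $0<y<1$, the Poisson kernels at $iy$ of the lower and upper edges of the strip are $P_y^-$ and $P_y^+$, where
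\[
P_y^\pm(u)=\frac{\sin\pi y}{2(\cosh\pi u\pm\cos\pi y)}
\]
(see \cite{widder}). Their integrals are $1-y$ and $y$, respectively. Put $q_y=P_y^+/y$. As $\epsilon\to0$,
\[
W_\epsilon(iy)\to V(y):=\int P_y^-w+y\int q_y\,dg.
\]
By subharmonicity of $\log|W_\epsilon|$, followed by Jensen's inequality for the probability density $q_y$,
\[
|W_\epsilon(iy)|^{1/y}\le\exp\Big(\int q_y\log|\phi_\epsilon*g|\Big)\le\|g\|_1\exp\Big(\int q_y\log q_y\Big).
\]
The same bound holds for $|V(y)|^{1/y}$. As $y\downarrow0$, the right-hand side tends to $\pi e^{-2}\|g\|_1$, by dominated convergence and (\ref{logistic}). It therefore suffices to show that $\re V(y)\ge1-o(y)$.

Let $k_0(z)=\frac\pi{2(\cosh\pi z-1)}$. On $\R\setminus\{0\}$ we have $P_y^-(u)/y\le k_0(u)\le\frac1{\pi u^2}$, and $P_y^-/y\to k_0$. The first integral in (\ref{angular}) is finite, so dominated convergence gives
\begin{equation}\label{vlim}
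\lim_{y\downarrow0}\frac{1-\re V(y)}y=\int k_0(1-\re w)+1-\re\int k\,dg.
\end{equation}
The function $r(z)=k_0(z)-\frac1{\pi z^2}$ is analytic in the closed strip and is $O(|z|^{-2})$ at infinity there. Also, $r(u+i)=-k(u)-\frac1{\pi(u+i)^2}$. By Cauchy's theorem, $r(1-W_\epsilon)$ has the same integral over both edges. Letting $\epsilon\to0$, we obtain
\[
\int r(1-w)=-1+\int k\,dg+\frac1\pi\int\frac{g(du)}{(u+i)^2}.
\]
Hence the limit (\ref{vlim}) is $1/\pi$ times the left-hand side of (\ref{angular}), and so is non-positive.
\end{proof}

\begin{lemma}\label{window}
For every $M>e^2/\pi$, there exist $w\in\mathcal B$ and $\theta\in\R$ such that $|w|\le1$ on $\R$, $w(0)=1$, $w'(0)=i\theta$ and $e^\theta\int|w(u+i)|\,du<M$.
\end{lemma}

\begin{proof}
Choose $\eta>0$ with $e^{2+\eta}/\pi<M$. For bounded continuous real $v$, put
\[
J(v)=\exp\Big(\eta+\int kv\Big)\int e^{-\eta u^2-v(u)}\,du.
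\]
For $v(u)=\max(-n,-\log k(u)-\eta u^2)$, the last integral is at most $1$, so (\ref{logistic}) shows that $J(v)<M$ when $n$ is large. This $v$ is a bounded pointwise limit of real members of $\mathcal B$. We may therefore fix a real $v\in\mathcal B$ with $J(v)<M$.

Let $\psi(z)=\int_0^z(k*v)(\xi)\,d\xi$. This function is entire, real on $\R$ and bounded on horizontal strips. By taking Fourier transforms and using (\ref{logistic}), we find that
\[
\im\psi(u+i)=\frac12\int_{-1}^1\psi'(u+iy)\,dy=v(u).
\]
Thus $w_0(z)=\exp(-\eta z^2+i\psi(z))$ satisfies $|w_0(u)|=e^{-\eta u^2}$, $w_0(0)=1$ and $w_0'(0)=i\theta_0$, where $\theta_0=\int kv$. Furthermore, $e^{\theta_0}\int|w_0(u+i)|\,du=J(v)$.

The function $w_0$ is Schwartz on each horizontal line, so $w_\epsilon=w_0*\phi_\epsilon\in\mathcal B$. We have $\|w_\epsilon(\cdot+i)\|_1\le\|w_0(\cdot+i)\|_1$, and $w_\epsilon\to w_0$ and $w_\epsilon'\to w_0'$ uniformly on $\R$. Let $u_\epsilon$ maximise $|w_\epsilon|$ on $\R$. Then $u_\epsilon\to0$. Put $w=w_\epsilon(\cdot+u_\epsilon)/w_\epsilon(u_\epsilon)$. Since $|w|$ is maximal at $0$, the derivative $w'(0)$ is purely imaginary, and it tends to $i\theta_0$. Hence $w$ has the required properties for small $\epsilon$.
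\end{proof}

We shall also need Bohr's inequality. For $\Lambda>0$, there is an integrable function with $L^1$ norm $\frac\pi{2\Lambda}$ whose Fourier transform equals $\frac1{is}$ for $|s|\ge\Lambda$ (see \cite{nagy,vaaler}). Let $\sigma$ be a finite measure, or an integrable function, with $\hat\sigma=0$ on $(-\Lambda,\Lambda)$. Repeated convolution shows that $\sigma$ is the $m$-th derivative of a unique integrable function $I^m\sigma$, and that
\begin{equation}\label{bohr}
\|I^m\sigma\|_1\le\Big(\frac\pi{2\Lambda}\Big)^m\|\sigma\|_1.
\end{equation}
If $\sigma$ is a Schwartz function, then so is $I^m\sigma$.

\begin{lemma}\label{asym}
As $m\to\infty$, we have $L_m:=\pi^{m+1}/(mK_m)\to4e^2/\pi^2$.
\end{lemma}

\begin{proof}
\emph{Step 1: the upper limit.} The construction is modelled on Aleksandrov--Clark measures (see \cite{cmr}). Take $M$, $w$ and $\theta$ as in Lemma \ref{window}, and put $\Theta(x)=e^{ix}w(x/m)$. For large $m$, the Fourier transform of $\Theta^j$ is supported in $[0.9j,\infty)$ for all $j\ge1$. For $0<r<1$, let
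\[
\sigma_r=2\re\sum_{j\ge1}r^j\Theta^j=\frac{1-r^2|\Theta|^2}{|1-r\Theta|^2}-1\ge-1.
\]
This is a Schwartz function, and so is $f_r=I^m\sigma_r$. By density, (\ref{lk}) applies to $f_r$.

Put $a=1+\theta/m$, which is positive for large $m$. As $\Theta(x)=1+iax+O(x^2)$, we have $(1-r)\sigma_r((1-r)v)\to2/(1+a^2v^2)$ locally uniformly in $v$ as $r\uparrow1$. The integral of $\sigma_r$ over any interval is at most $2\|f_r^{(m-1)}\|$. Therefore $\liminf_{r\uparrow1}\|f_r^{(m-1)}\|\ge\pi/a$, and (\ref{lk}) gives
\[
L_m\le\frac{a^{m+1}}m\Big(\|2\re I^m\Theta\|_1+2\sum_{j\ge2}\|I^m\Theta^j\|_1\Big).
\]
By (\ref{bohr}), the sum is at most $m\|w\|_1\sum_{j\ge2}(\frac\pi{1.8j})^m$, which tends to $0$.

Next, $I^m\Theta(x)=i^{-m}e^{ix}v_m(x/m)$, where $\hat v_m(s)=(1+s/m)^{-m}\hat w(s)$. These transforms converge in $C_c^\infty$ to $e^{-s}\hat w(s)$, so $v_m\to w(\cdot+i)$ in $L^1$. The mean value of $|\cos|$ is $2/\pi$. Approximating $w(\cdot+i)$ by step functions, we obtain
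\[
\frac1m\|2\re I^m\Theta\|_1=2\int\big|\re\big(i^{-m}e^{imu}v_m(u)\big)\big|\,du\to\frac4\pi\int|w(u+i)|\,du.
\]
Since $a^{m+1}\to e^\theta$, it follows that $\limsup L_m\le4M/\pi$. Hence $\limsup L_m\le4e^2/\pi^2$.

\smallskip
\emph{Step 2: limits of near-extremal functions.} Let $L=\liminf L_m$, which is finite. Along a subsequence, choose real $f_m\in C_c^\infty(\R)$ such that
\[
f_m^{(m)}\ge-1,\qquad f_m^{(m-1)}(0)=\|f_m^{(m-1)}\|=\pi,\qquad\|f_m\|_1/m\to L.
\]
Define
\[
\nu_m(u)=1+f_m^{(m)}(mu),\quad w_m(u)=e^{-imu}\nu_m(u),\quad g_m(u)=i^me^{-imu}f_m(mu).
\]
Then $\nu_m\ge0$, and its integral over any bounded interval differs from the length of the interval by at most $2\pi/m$. Along a further subsequence, therefore, $w_m(u)\,du$ converges vaguely to $w(u)\,du$ for some $w$ with $|w|\le1$. By the same bound on intervals, the convergence extends to continuous test functions that are $O(u^{-2})$. As $\|g_m\|_1\to L$, we may also assume that $g_m$ converges to a finite measure $g$ against all test functions in $C_0(\R)$.

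For $\varphi\in\mathcal B$, integrating by parts $m$ times gives
\[
\int\varphi w_m=\hat\varphi(m)+\int g_m\,\Big(1+\frac im\frac d{du}\Big)^m\varphi.
\]
The operator on the right has Fourier multiplier $(1-s/m)^m\to e^{-s}$, so its value at $\varphi$ converges uniformly to $\varphi(\cdot+i)$. Thus $w$ and $g$ satisfy (\ref{shift}).

\smallskip
\emph{Step 3: verification of (\ref{angular}).} Since $\int\rho_*=\pi=f_m^{(m-1)}(0)$, identity (\ref{parts}) becomes
\[
\int\rho_*(1+f_m^{(m)})=(-1)^m\int h_*^{(m)}f_m.
\]
Insert (\ref{deriv}), and substitute $x=mu$ and $t=1-s/m$. The result is
\begin{equation}\label{key}
\int m^2\rho_*(mu)\nu_m(u)\,du=\re\int R_m(u)g_m(u)\,du,
\end{equation}
where
\[
R_m(u)=\int_0^m\Big(1-\frac sm\Big)^{m-1}s\,\lambda\Big(1-\frac sm\Big)e^{isu}\,ds.
\]
For $m\ge2$ the integrand is dominated by $se^{-s/2}$. Hence $R_m(u)\to\int_0^\infty se^{-s+isu}\,ds=-(u+i)^{-2}$ uniformly in $u$. The right-hand side of (\ref{key}) thus tends to $-\re\int(u+i)^{-2}g(du)$.

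Let $\chi\in C_c(\R\setminus\{0\})$ with $0\le\chi\le1$. Inserting $\chi$ on the left of (\ref{key}) cannot increase the integral. By (\ref{tail}),
\[
\int\chi(u)m^2\rho_*(mu)\nu_m(u)\,du\to\int\chi(u)\frac{1-\re w(u)}{u^2}\,du.
\]
Taking the supremum over $\chi$ proves (\ref{angular}). Lemma \ref{strip} now gives $\|g\|_1\ge e^2/\pi$.

\smallskip
\emph{Step 4: comparison of $\|g\|_1$ with $L$.} Let $\varphi\in\mathcal B$ with $\|\varphi\|<1$, and put $T(x)=i^me^{-ix}\varphi(x/m)$. Then $\re\int\varphi g_m=\frac1m\int f_m\re T$. For large $m$ and all $j\ge3$, integration by parts and (\ref{bohr}) give
\[
\frac1m\Big|\int f_mT^j\Big|=\frac1m\Big|\int f_m^{(m-1)}I^{m-1}T^j\Big|\le\pi\|\varphi\|_1\Big(\frac\pi{1.8j}\Big)^{m-1}.
\]
The sum of these bounds over $j\ge3$ tends to $0$. We may therefore replace $T$ by $\arctan T=T-T^3/3+\cdots$, at the cost of an error $o(1)$. In the unit disc, $|\re\arctan z|<\pi/4$. Hence $\re\int\varphi\,dg\le\pi L/4$. By density, $\|g\|_1\le\pi L/4$, and Step 3 yields $L\ge4e^2/\pi^2$.
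\end{proof}

\section{Proofs of the general bounds}\label{sec5}

\noindent\emph{Proof of parts (i) and (iii) of Theorem \ref{main}.}
Put $\delta=d_m(X,Y)$, and suppose that $E_mt^{m+1}\le2^{-m}$. By Lemmas \ref{dual} and \ref{lower},
\[
\Prob(X\le z)\le\E\Big[h_m\Big(\frac{X-z}t\Big)\Big]\le\E\Big[h_m\Big(\frac{Y-z}t\Big)\Big]+\frac\delta{t^m}\le\Prob(Y\le z)+AE_mt+\frac\delta{t^m}.
\]
The same argument for $-X$ and $-Y$ gives the reverse estimate, so $\dK(X,Y)\le AE_mt+\delta t^{-m}$. If $\delta=0$, let $t\to0$. Otherwise take $t^{m+1}=m\delta/(AE_m)$, which is allowed because $\delta\le A/(m2^m)$. Formula (\ref{opt}) then gives (\ref{mainbd}).

By Lemmas \ref{dual} and \ref{beur}, $K_m\le\frac{\gamma_m\pi^m}{m(m+1)}$, which is the inequality in (\ref{kvals}). The limit is Lemma \ref{asym}, and $K_1$ and $K_2$ are computed in Appendix \ref{app}. \hfill$\Box$

\medskip
\noindent\emph{Proof of Proposition \ref{gen}.}
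(i): Let $U$ be uniform on $[0,t]$ and independent of $X$ and $Y$. Then $Y+U$ has density at most $q/t$, and $d_m(X+U,Y+U)\le d_m(X,Y)$. We have
\[
\Prob(X+U\le z)\le\Prob(X\le z)\le\Prob(X+U\le z+t),
\]
and likewise for $Y$. It follows that $\dK(X,Y)\le q+\dK(X+U,Y+U)$. Now apply (\ref{mainbd}).

\smallskip
\noindent(ii): Put $t=t_\delta$ and $q=Q(t)$, so that $\delta=qt^m$. Since $m2^m\le3^{m+1}$, part (i) applies to every $X$ with $d_m(X,Y)\le\delta$. It gives $\Omega_m(Y,\delta)\le(1+K_m^{1/(m+1)})q\le(1+\pi)q$.

For the lower bound, choose an interval of length $t$ and probability $q$. Replace the law of $Y$ on this interval by its Gaussian quadrature rule with $n=\lceil m/2\rceil$ nodes, and let $X$ have the resulting law. The rule has positive weights and nodes in the interval, and is exact for polynomials of degree less than $m$. Taylor expansion about the midpoint gives $d_m(X,Y)\le2q(t/2)^m/m!\le\delta$. As $X$ has an atom of mass at least $q/n$ and $Y$ has none, $\dK(X,Y)\ge\frac q{2n}\ge\frac q{m+1}$.

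\smallskip
\noindent(iii): Fix $\eta>0$, and take $t=\eta t_\delta$ and $q=Q(t)$ in part (i). Since $q/t\sim Q(t_\delta)/t_\delta=\delta t_\delta^{-m-1}$, the hypothesis of part (i) holds for small $\delta$. We get
\[
\Omega_m(Y,\delta)\le\big(\eta+K_m^{1/(m+1)}+o(1)\big)Q(t_\delta),
\]
which gives the upper bound because $\eta$ is arbitrary.

For the lower bound, choose a real $f\in C_c^\infty(\R)$, supported in some interval $[-R,R]$, such that
\[
\min f^{(m)}>-1,\qquad\|f\|_1<1,\qquad f^{(m-1)}(0)>K_m^{1/(m+1)}-\eta.
\]
Now write $t=t_\delta$, and choose $z_t$ with $\Prob(|Y-z_t|\le Rt)=Q(2Rt)$. Let $\mu_t$ be the law of $(Y-z_t)/t$, restricted to $[-R,R]$ and divided by $Q(t)$. By the assumption on $Q$, its total mass tends to $2R$, and the upper limit of the mass of any subinterval is at most the length of that subinterval. Hence $\mu_t$ converges weakly to Lebesgue measure on $[-R,R]$.

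It follows that $\int v^jf^{(m)}(v)\,\mu_t(dv)\to0$ for $0\le j<m$. Also, the Gram matrix of $1,v,\dots,v^{m-1}$ in $L^2(\mu_t)$ has an invertible limit. So there are polynomials $P_t$ of degree less than $m$, with coefficients tending to $0$, such that $\sigma_t=(f^{(m)}+P_t)\mu_t$ annihilates all polynomials of degree less than $m$. For small $t$ we have $\sigma_t\ge-\mu_t$, and so
\[
\E[h(X)]=\E[h(Y)]+Q(t)\int h(z_t+tv)\,\sigma_t(dv)
\]
defines the law of a random variable $X$. By Taylor's formula,
\[
d_m(X,Y)\le t^mQ(t)\int_{-R}^R\bigg|\int_{(x,R]}\frac{(v-x)^{m-1}}{(m-1)!}\,\sigma_t(dv)\bigg|\,dx.
\]
The inner integral converges boundedly to $(-1)^mf(x)$. Thus $d_m(X,Y)\le(\|f\|_1+o(1))\delta\le\delta$ for small $\delta$. Finally,
\[
\dK(X,Y)\ge Q(t)\sigma_t([-R,0])=\big(f^{(m-1)}(0)+o(1)\big)Q(t_\delta).
\]
Letting $\eta\to0$ completes the proof. \hfill$\Box$

\medskip
\noindent\emph{Proof of part (ii) of Theorem \ref{main}.}
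We have $Q(t)\le\|p\|t$, and Lebesgue's differentiation theorem shows that $Q(t)/t\to\|p\|$. The result follows from Proposition \ref{gen}(iii) and the identity
\begin{equation}\label{qid}
Q(t_\delta)^{m+1}=\delta\,\big(Q(t_\delta)/t_\delta\big)^m.
\end{equation}
\hfill$\Box$

\medskip
\noindent\emph{Proof of Corollary \ref{sing}.}
Each hypothesis implies that $Y$ has no atoms. For (i), apply Proposition \ref{gen}(i) with $t=(K_m\delta/B)^{1/(m+1-a)}$ and $q=Bt^{1-a}$. Its hypothesis holds as soon as $Q(t)\le Bt^{1-a}$ and $t^{m+1}\le K_m/(m2^m)$, and the resulting bound is $2q$.

For (ii), the equation $t_\delta^mQ(t_\delta)=\delta$ shows that $t_\delta$ is at least a constant multiple of $(\delta/\log^b(1/\delta))^{1/(m+1-a)}$. If the order of $Q$ is exact, then this is the exact order of $t_\delta$. Now use Proposition \ref{gen}(ii) and $Q(t_\delta)=\delta t_\delta^{-m}$.

For (iii), we have $\log(1/t_\delta)\sim\frac1{m+1}\log(1/\delta)$. The claim follows from Proposition \ref{gen}(iii) and (\ref{qid}). \hfill$\Box$

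\medskip
\noindent\emph{Proof of Proposition \ref{multi}.}
(i): We first find a real random variable $V$ with $\Prob(|V|>\ell)\le\frac1{4d}$ whose distribution function $G$ belongs to $\mathcal H_m$. If $\ell=m$, take the sum of $m$ independent uniform variables on $[-1,1]$. This works because the derivative of the uniform density is a measure of total variation $1$.

Otherwise, let $n=\lceil\log_4(8d)\rceil$, so that $4n\le\ell$. Let $V/(2n)$ have density proportional to $(\sin v/v)^{2n}$. Then $G$ is entire of exponential type $1$, so $G\in\mathcal H_m$ by Bernstein's inequality. Since $(\sin v/v)^{2n}\ge1-nv^2/3$, the normalising integral is at least $2/\sqrt n$. Therefore
\[
\Prob(|V|>4n)\le\sqrt n\int_2^\infty v^{-2n}\,dv\le2\cdot4^{-n}\le\frac1{4d}.
\]

Let $Z$ have $d$ independent coordinates distributed as $V$, and put $D(z)=\Prob(X\le z)-\Prob(Y\le z)$. The function $x\mapsto\prod_jG((z_j-x_j)/t)$ and its partial derivatives of order at most $m$ are bounded by $t^{-m}$. Hence $|\E[D(z-tZ)]|\le t^{-m}d_m(X,Y)$ for all $z$. The event $\{\max_j|Z_j|\le\ell\}$ has probability $p_0\ge\frac34$, and on this event
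\[
\pm D(z\pm\ell t-tZ)\ge\pm D(z)-Q(2\ell t).
\]
Off this event, the left-hand side is at least $-\dK(X,Y)$. Taking expectations, and then the supremum over $z$ and the sign, we get
\[
t^{-m}d_m(X,Y)\ge(2p_0-1)\dK(X,Y)-Q(2\ell t).
\]
This proves the first bound. For (\ref{multibd}), take $t=(d_m(X,Y)/A)^{1/(m+1)}$, or let $t\to0$ if $d_m(X,Y)=0$.

\smallskip
\noindent(ii): We construct two laws on $\R$ that smooth functions can hardly distinguish, but whose right tails differ, and then take products. Let $1\le a\le m$ be an integer, and put $n=2^{3a+8}$. Write $\delta_x$ for the unit mass at $x$, and let $\nabla=\delta_0-\delta_{-1}$ and $b_j=\binom{a+j-1}j\le2^{a+j-1}$. By the binomial series, $\hat\delta_a=\sum_{j\ge0}b_j\hat\nabla^j$ on $[-\frac18,\frac18]$.

Let $\chi$ be the de la Vall\'ee Poussin kernel with $\hat\chi=1$ on $[-\frac18,\frac18]$ and $\hat\chi=0$ outside $[-\frac14,\frac14]$. It is real, and $\|\chi\|_1\le3$. Bernstein's inequality in $L^1$ gives $\|\chi*\nabla^{*j}\|_1\le\|\chi^{(j)}\|_1\le3\cdot4^{-j}$. Define
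\[
\sigma=\delta_a-\sum_{j=0}^{a+4}b_j\nabla^{*j}-\sum_{j\ge a+5}b_j\,\chi*\nabla^{*j}.
\]
Then $\hat\sigma=0$ on $[-\frac18,\frac18]$. The first sum is supported in $(-\infty,0]$ and has norm at most $2n/3$. The second is absolutely continuous and has norm at most $\frac3{32}<\frac1{10}$. In particular, $\sigma(\R)=0$ and $\|\sigma\|_1\le n$.

Let $\xi$ and $\eta$ have the laws obtained from $\sigma_+/n$ and $\sigma_-/n$ by placing the missing mass at $0$. These laws differ by $\sigma/n$, and
\[
\Prob(\xi\ge a)\ge\frac1n,\qquad\Prob(\eta>0)\le\frac1{10n}.
\]
Put $r=\min(n,d)$. Take independent copies $\xi_j$ and $\eta_j$ for $j\le r$, and set $\xi_j=\eta_j=0$ for $r<j\le d$. Let $U$ be uniform on $(-a,0)$ and independent of these variables. For $s>0$, define
\[
X_j=s(U+\xi_j),\qquad Y_j=s(U+\eta_j),\qquad1\le j\le d.
\]
Conditioning on the $\eta_j$ shows that $Q(t)\le At$ with $A=\frac1{as}$. Moreover,
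\[
\dK(X,Y)\ge\Prob(Y\le0)-\Prob(X\le0)\ge1-\frac r{10n}-e^{-r/n}\ge\frac r{2n}.
\]
In particular, $d_m(X,Y)>0$. Now replace the $\xi_j$ by the $\eta_j$ one at a time. By integration by parts and (\ref{bohr}) with $\Lambda=\frac18$, each replacement changes the expectation of a test function for $d_m$ by at most $(4\pi s)^m$. Hence $d_m(X,Y)\le n(4\pi s)^m$, which is at most $\epsilon A$ for small $s$. Since $a\le m$, we also have
\[
\big(A^md_m(X,Y)\big)^{\frac1{m+1}}\le\frac1a\big(a2^{3a+8}(4\pi)^m\big)^{\frac1{m+1}}\le\frac Ca
\]
for an absolute constant $C$.

Finally, take $a=1$ if $d<2^{11}$. Otherwise, let $a$ be the largest integer such that $a\le m$ and $2^{3a+8}\le d$. In both cases $r/n\ge2^{-11}$, and $a/\ell$ is bounded below by a positive absolute constant. This proves (ii). \hfill$\Box$

\appendix
\section{Explicit extremal functions for $m=1$ and $m=2$}\label{app}

In each case, a majorant $h$ bounds $K_m$ from above through Lemma \ref{dual}. A compactly supported $f$, with $f^{(m)}\ge-1$ in the sense of distributions, bounds it from below: applying (\ref{lk}) to mollifications of $f$ gives $K_m\ge f^{(m-1)}(0+)^{m+1}/\|f\|_1$.

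For $m=1$, take $h(x)=\min(1,(1-x)_+)$ and $f(x)=(1-x)\mathbf 1_{[0,1]}(x)$. Both bounds equal $2$.

For $m=2$, put $s=\frac12+\sqrt2$ and
\[
f(x)=\begin{cases}-\frac12(x+2)(x+\sqrt2),&-2\le x\le0,\\[2pt]
-\frac12(x-1)(x-2\sqrt2),&0\le x\le2\sqrt2,\\[2pt]
0,&\text{otherwise.}\end{cases}
\]
This function is continuous, and its derivative jumps upwards at $-2$, $0$ and $2\sqrt2$, so $f''\ge-1$. Direct calculation gives $f'(0+)=s$ and $\|f\|_1=s$. Hence $K_2\ge s^2$.

For the upper bound, take
\[
h(x)=1+\tfrac16\big[(x+2)_+^2-2(x+\sqrt2)_+^2+2(x-1)_+^2-(x-2\sqrt2)_+^2\big].
\]
Then $h=1$ on $(-\infty,-2]$, $h(0)=1$ and $h=0$ on $[2\sqrt2,\infty)$. On $[-2,2\sqrt2]$ the function first increases and then decreases, so it is a majorant. We have $\|h''\|=\frac13$ and
\[
E(h)=2\sqrt2+\tfrac1{18}\big[(2+2\sqrt2)^3-2(3\sqrt2)^3+2(2\sqrt2-1)^3\big]=\tfrac23s.
\]
Thus $K_2\le\frac{27}4\cdot\frac13\cdot(\frac23s)^2=s^2$, and so $K_2=s^2=\frac94+\sqrt2$.

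\begin{thebibliography}{99}\small

\bibitem{aet} Azmoodeh, E., Eichelsbacher, P. and Th\"ale, C. Optimal variance-gamma approximation on the second Wiener chaos. \emph{J. Funct. Anal.} \textbf{282} (2022), 109450.

\bibitem{br} Bhattacharya, R. N. and Ranga Rao, R. \emph{Normal Approximation and Asymptotic Expansions.} Wiley, 1976.

\bibitem{chen} Chen, L. H. Y., Goldstein, L. and Shao, Q.-M. \emph{Normal Approximation by Stein's Method.} Springer, 2011.

\bibitem{cck} Chernozhukov, V., Chetverikov, D. and Kato, K. Central limit theorems and bootstrap in high dimensions. \emph{Ann. Probab.} \textbf{45} (2017), 2309--2352.

\bibitem{cmr} Cima, J. A., Matheson, A. L. and Ross, W. T. \emph{The Cauchy Transform.} American Mathematical Society, 2006.

\bibitem{esseen} Esseen, C.-G. Fourier analysis of distribution functions. \emph{Acta Math.} \textbf{77} (1945), 1--125.

\bibitem{gab} Gabushin, V. N. Inequalities for the norms of a function and its derivatives in metric $L_p$. \emph{Math. Notes} \textbf{1} (1967), 194--198.

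\bibitem{gl} Gaunt, R. E. and Li, S. Bounding Kolmogorov distances through Wasserstein and related integral probability metrics. \emph{J. Math. Anal. Appl.} \textbf{522} (2023), 126985. arXiv:2201.12087.

\bibitem{horm} H\"ormander, L. A new proof and a generalization of an inequality of Bohr. \emph{Math. Scand.} \textbf{2} (1954), 33--45.

\bibitem{kolm} Kolmogorov, A. N. On inequalities between the upper bounds of the successive derivatives of an arbitrary function on an infinite interval. \emph{Amer. Math. Soc. Transl.} No.~4 (1949).

\bibitem{pp} Pag\`es, G. and Panloup, F. Kolmogorov--Smirnov distance and discrepancies versus Wasserstein distances. arXiv:2605.03528, 2026.

\bibitem{rachev} Rachev, S. T. \emph{Probability Metrics and the Stability of Stochastic Models.} Wiley, 1991.

\bibitem{ross} Ross, N. Fundamentals of Stein's method. \emph{Probab. Surv.} \textbf{8} (2011), 210--293.

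\bibitem{stein} Stein, C. A bound for the error in the normal approximation to the distribution of a sum of dependent random variables. In \emph{Proc. Sixth Berkeley Symp. Math. Statist. Probab.}, Vol.~2 (1972), 583--602.

\bibitem{nagy} Sz.-Nagy, B. \"Uber die Ungleichung von H. Bohr. \emph{Math. Nachr.} \textbf{9} (1953), 255--259.

\bibitem{tuong} Tuong, T. M. Sharp non-asymptotic interpolation exponents under the truncated Rotar functional. arXiv:2612.31053, 2026.

\bibitem{vaaler} Vaaler, J. D. Some extremal functions in Fourier analysis. \emph{Bull. Amer. Math. Soc.} \textbf{12} (1985), 183--216.

\bibitem{widder} Widder, D. V. Functions harmonic in a strip. \emph{Proc. Amer. Math. Soc.} \textbf{12} (1961), 67--72.

\bibitem{zol} Zolotarev, V. M. \emph{Modern Theory of Summation of Random Variables.} VSP, 1997.

\end{thebibliography}

\end{document}
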